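# Blind Orthogonal Least Squares Can Match Its Best Iteration for Every Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—Compressive spectrum sensing by orthogonal least squares (OLS) needs a stopping rule, and a secondary user typically knows neither the sparsity nor the noise variance. Existing guarantees for blind rules either restrict the measurement matrix or lose a logarithmic factor. We construct a polynomial-time blind rule whose squared reconstruction error, in the measurement domain, is within a factor $1+o(1)$ of that of the best OLS iterate chosen in hindsight on the same data. The remainder is of order $\sigma^2l^{4/5}$ at iteration $l$, up to logarithms, which is below the error $\sigma^2l$ of least squares on a known support. The guarantee holds for every $M\times N$ matrix, every spectrum and every noise level, over the range $l\ln N=o(M)$. Its main ingredient is a dimension-free inequality for partitions of Gaussian space into polyhedra. This inequality shows that the outcome of $l$ greedy iterations depends on $\ln\sigma$ with slope $O(\sqrt l\ln N)$, and this order is exact.

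## I. Introduction

A cognitive radio that samples a wide band below the Nyquist rate must reconstruct the spectrum before using it. Orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) are common choices for this compressive spectrum sensing (CSS) task. Their accuracy depends on when they are stopped. An early stop overlooks primary users, and a late stop fits the noise. The usual rules take the sparsity or the noise variance as an input.

Blind rules use neither. Chen *et al.* [2] stop OMP when the largest normalized correlation with the residual falls below a threshold. Lu, Xu, Wang and Tian [1] develop such a rule for OLS, which is known to cope better with coherent matrices [3]. Their analysis requires small mutual coherence and a minimum signal-to-noise ratio (SNR) on every component. Their experiments suggest much more: blind OLS does about as well as OLS with known sparsity, and sometimes better, even when the coherence is close to one. Other analyses of data-driven stopping, such as [4], [5], also impose conditions on the matrix.

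General-purpose tuning methods do not settle whether blind stopping can always be this good. Penalized selection [6] applies to every matrix with unknown variance, but its bound has a leading constant above one and a remainder of order $\sigma^2l\ln(eN/l)$. Cross validation [7] relies on separate random measurements. Stein's unbiased risk estimate and its refinements [8] require a weakly differentiable estimator, whereas OLS is discontinuous. Noise injection [9], [10] allows discontinuities, but it uses the variance and estimates the average error at an increased noise level.

This paper proves that blind stopping can match the best iteration for every matrix. The benchmark is an oracle that knows the true spectrum, sees the realized OLS path and picks its most accurate iterate. There are two main results.

1. **Theorem 1** bounds how fast the output law of any polyhedral algorithm can vary with the noise level. The bound does not depend on $M$ and is tight for OLS.
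2. **Theorem 2** gives a blind rule that matches the hindsight oracle with leading constant arbitrarily close to one and a remainder sublinear in $l$. It assumes nothing about coherence, sparsity or SNR.

The closest precedents for Theorem 1 that we know are the $O(\ln F)$ bound on the dilation derivative of a single polytope with $F$ facets [11], which builds on Nazarov's work, and the square-root bound for monotone Boolean decision trees [12]. Its proof uses a form of the second-order Stein identity [8]. The stopping rule borrows the noise splitting of [9], [10], the randomly stopped online learner of [13], and selection by pairwise tests [14].

Section II fixes the notation and the model. Section III states the results and the algorithm, Section IV works out examples, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notations

The norm $\|\cdot\|$ is Euclidean, and $D_j$ is the $j$-th column, or atom, of $D$. For a subspace $V$, $P_V$ is the orthogonal projection onto $V$ and $P_V^\perp=I-P_V$. For an index set $S$, $P_S$ projects onto the span of the corresponding atoms. The letter $C$ denotes absolute constants whose values may change between occurrences.

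For a chi-square variable with $p$ degrees of freedom and $t>0$, we use

$$
\mathbb E\,e^{\chi_p^2/4}=2^{p/2},\qquad \mathrm P\{|\chi_p^2-p|>2\sqrt{pt}+2t\}\le 2e^{-t}. \tag{1}
$$

The second fact follows from [15, Lemma 1].

### B. System Model

The secondary user observes

$$
y=Dx+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_M), \tag{2}
$$

where $D\in\mathbb R^{M\times N}$ is known and $2\le M\le N$. The spectrum $x\in\mathbb R^N$ and the level $\sigma>0$ are unknown and arbitrary. We write $\theta=Dx$.

On an input $z$, OLS starts from $S^0=\emptyset$ and obtains $S^{l+1}$ by adding the index that maximizes

$$
\frac{|\langle P_{S^l}^\perp D_j,z\rangle|}{\|P_{S^l}^\perp D_j\|}\quad\text{over all } j \text{ with } P_{S^l}^\perp D_j\ne0. \tag{3}
$$

Ties go to the smallest index. If no index is admissible, then $S^{l+1}=S^l$. The fit after $l$ iterations is $g_l(z)=P_{S^l}z$. On the observed data, the residual and the realized error are

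$$
r^l=y-g_l(y),\qquad e_l=\|g_l(y)-\theta\|^2. \tag{4}
$$

Thus $e_l=\|D(x^l-x)\|^2$, where $x^l$ is the OLS estimate of the spectrum. The error is measured through $D$ because $x$ itself need not be identifiable for an arbitrary matrix.

## III. Proposed Blind Sensing Algorithm

For any two iterations $l$ and $l'$,

$$
e_l-e_{l'}=\|r^l\|^2-\|r^{l'}\|^2+2\langle\epsilon,\,g_l(y)-g_{l'}(y)\rangle. \tag{5}
$$

Only the last term is unobservable. It is hard to estimate because OLS selects its atoms using $\epsilon$. We first show that OLS hardly notices a small amount of added noise. We then use added noise to estimate this term.

### A. Sensitivity of OLS to the Noise Level

A function $f:\mathbb R^M\to[0,1]$ is called **$(Q,F,d)$-polyhedral**, where $F\ge1$, if both of the following hold.

- The space is covered by at most $Q$ polyhedra, called cells, with nonempty and pairwise disjoint interiors. Each is an intersection of at most $F$ closed half-spaces.
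- Each cell $\Omega$ has a subspace $V_\Omega$ of dimension at most $d$ such that, on the interior of $\Omega$, $f(y)$ is a Borel function of $P_{V_\Omega}y$.

**Theorem 1.** *Let $f$ be $(Q,F,d)$-polyhedral and let $y\sim\mathcal N(\theta,\sigma^2I_M)$. For all $M$, $\theta$ and $\sigma$,*

$$
\left|\frac{\partial\,\mathbb Ef(y)}{\partial\ln\sigma}\right|\le 6\sqrt{(\ln Q+d+1)\ln(2F)}. \tag{6}
$$

*Proof:* See Appendix A. ∎

Rule (3) compares linear functions of the input, so Theorem 1 applies to OLS, however small the denominators in (3) may be.

**Lemma 1.** *Let $1\le n,L\le N$ and fix vectors $o_1,\dots,o_n$. Run $L$ iterations of OLS on each input $y+o_k$, and let $V(y)$ be the span of all selected atoms. If $f(y)\in[0,1]$ is a Borel function of the selected index sequences and of $P_{V(y)}y$, then*

$$
\left|\frac{\partial\,\mathbb Ef(y)}{\partial\ln\sigma}\right|\le18\sqrt{nL}\,\ln(2N). \tag{7}
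$$

*Proof:* See Appendix B. ∎

*Remark 1.* Taking $n=1$ shows that the recovery probability of $L$-step OLS changes by at most $2.1\sqrt L\ln(2N)$ per dB of SNR, for every matrix and spectrum. For an unrestricted $f$, the slope can be of order $\sqrt M$.

### B. Blind Stopping Rule and Its Analysis

The rule has an accuracy parameter $\eta\in(0,1)$ and a confidence parameter $\gamma\in(0,1)$. Put $\lambda=\ln(2N/\gamma)$. A *scale* is a power of two $L\ge1$ such that

$$
24L\lambda\le\eta^4M. \tag{8}
$$

We assume that a scale exists and denote the largest one by $\bar L$. For each scale, define

$$
H=24L\lambda,\qquad h=\sqrt{H/M},\qquad n=\lceil L^{1/5}\rceil,\qquad \alpha=\frac{\eta^2\gamma}{\lambda^2L^{4/5}}. \tag{9}
$$

Let $s$ be the smallest integer power of $1+h$ that is at least $\|r^L\|^2/M$. This is a rounded variance estimate, and it is well defined almost surely. Set

$$
\tau^2=\alpha s,\qquad \kappa^2=\lambda s/\alpha,\qquad \pi_L=\eta^{-2}\min\{\kappa^2,sH\}. \tag{10}
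$$

For $0\le l'<l\le L$, let $v_{l,l'}(z)$ be the unit vector along $g_l(z)-g_{l'}(z)$. Let $\mathcal V(z)$ list these vectors in a fixed order, omitting zero differences.

**Probe at scale $L$.**

1. Independently of $y$ and of one another, draw $m$ uniformly from $\{0,\dots,n-1\}$ and draw $W_1,\dots,W_m\sim\mathcal N(0,I_M)$. Set $z_0=y$ and $z_k=z_{k-1}+\tau W_k$.
2. Initialize $c=0$. For $k=m,m-1,\dots,1$:
   - Form $\tilde y_k=z_k-(s/\tau)W_k$.
   - List the unit vector along $g_L(z_k)-c$, if that difference is nonzero, followed by $\mathcal V(z_k)$.
   - Find the first listed $v$ with $|\langle v,\tilde y_k-c\rangle|>15\kappa$. If there is one, replace $c$ by $c+\langle v,\tilde y_k-c\rangle v$.
3. For each $v\in\mathcal V(y)$, output $t_L(v)$, the value $\langle v,y-c\rangle$ clipped to $[-\sqrt{2sH},\sqrt{2sH}]$.

The vector $c$ is trained to agree with $\theta$ along the directions that OLS produces. Each correction uses up part of a bounded error, so few steps need one. No validation vector is available for the final input $y$. By Lemma 1, however, the run on $y$ is nearly indistinguishable from a run at a random intermediate step, so it is unlikely to need a correction either.

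**Lemma 2.** *There are absolute constants $\eta_0>0$ and $C$ such that, for $\eta\le\eta_0$ and each scale $L$, the following hold with probability at least $1-C\gamma/\lambda$. For all $0\le l\le L$,*

$$
\pi_L\le\frac{2\sigma^2\lambda^3L^{4/5}}{\eta^4\gamma}+4\eta^2e_l. \tag{11}
$$

*For every $v=v_{l,l'}(y)$ in $\mathcal V(y)$,*

$$
|t_L(v)-\langle v,\epsilon\rangle|\le C\eta\sqrt{e_l+\pi_L}. \tag{12}
$$

*Proof:* See Appendix C. ∎

Let $L(l)$ be the smallest scale that is at least $l$, and put $p_l=\pi_{L(l)}$. Guided by (5), define for $0\le l'<l\le\bar L$

$$
T(l,l')=\|r^l\|^2-\|r^{l'}\|^2+2\|g_l(y)-g_{l'}(y)\|\;t_{L(l)}\big(v_{l,l'}(y)\big)+p_l-p_{l'}. \tag{13}
$$

The product term is zero when the two fits coincide. Set $T(l',l)=-T(l,l')$ and $T(l,l)=0$. The blind stopping index is

$$
\hat l\in\arg\min_{0\le l\le\bar L}\ \max_{0\le l'\le\bar L}T(l,l'). \tag{14}
$$

**Theorem 2.** *There are absolute constants $\eta_0>0$ and $C$ such that the following holds for $\eta\le\eta_0$ and $\gamma\in(0,1)$. For every $D$, $x$ and $\sigma$, with probability at least $1-C\gamma$ over the noise and the probes,*

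$$
e_{\hat l}\le(1+C\eta)\min_{0\le l\le\bar L}\left\{e_l+\frac{4\sigma^2\lambda^3(l+1)^{4/5}}{\eta^4\gamma}\right\}. \tag{15}
$$

*Proof:* See Appendix D. ∎

The errors on both sides of (15) are realized errors on the same measurements. The minimizing $l$ may therefore depend on the noise.

**Corollary 1.** *Let $N\to\infty$, and let $l_N\ge1$ be an iteration budget with $l_N\ln N=o(M)$. There are choices of $\eta$ and $\gamma$, depending only on $M$, $N$ and $l_N$, such that*

$$
e_{\hat l}\le(1+o(1))\min_{0\le l\le l_N}\max\{e_l,\sigma^2l\}+\sigma^2\ln^{16}N \tag{16}
$$

*with probability tending to one, uniformly in $D$, $x$ and $\sigma$.*

*Proof:* Put $A=4\lambda^3/(\eta^4\gamma)$. Then $A(l+1)^{4/5}\le\eta(l+1)+A^5/\eta^4$. Let $\eta$ and $\gamma$ tend to zero so slowly that $\bar L\ge l_N$ and $A^5/\eta^4=o(\ln^{16}N)$, and apply (15). ∎

*Remark 2.* A restriction such as (8) is expected. Minimax adaptation to both unknown sparsity $K$ and unknown variance fails once $K\ln(N/K)$ is large compared with $M$ [16].

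*Remark 3.* All the results also hold for OMP. Only Appendix B uses the selection criterion, and its argument is unchanged when the denominator in (3) is dropped.

### C. The Algorithm

**Algorithm 1: Blind OLS with probes**

**Input:** $D$, $y$, $\eta$, $\gamma$.
**Output:** a spectrum estimate and its support.

1. Compute $\bar L$ from (8) and run $\bar L$ iterations of OLS on $y$.
2. For $L=1,2,4,\dots,\bar L$, run the probe to obtain $t_L$ and $\pi_L$.
3. Compute $\hat l$ from (13) and (14).
4. Return $x^{\hat l}$ and $S^{\hat l}$.

The probes use at most $\sum_LL\lceil L^{1/5}\rceil=O(\bar L^{6/5})$ further OLS iterations, and the remaining work is polynomial. Added noise affects only the choice of $\hat l$. The returned spectrum is an ordinary OLS iterate on the original measurements.

## IV. Analytical Examples

### A. Tightness of the Sensitivity Bound

Take $D=I_N$, $x=0$ and $L\le\sqrt N$, with $N$ large. Choose $t$ so that $p=\mathrm P\{|y_1|>t\}$ equals $L/N$ at $\sigma=1$. Let $f$ indicate that the $L$-th selected coefficient exceeds $t$ in magnitude. Then $\mathbb Ef=\mathrm P\{\mathrm{Bin}(N,p)\ge L\}$, and at $\sigma=1$,

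$$
\frac{\partial\,\mathbb Ef}{\partial\ln\sigma}=L\,\mathrm P\{\mathrm{Bin}(N,p)=L\}\,\frac{\partial\ln p}{\partial\ln\sigma}.
$$

By Stirling's formula, the probability on the right is at least $1/(C\sqrt L)$. By the Mills ratio bound, the last factor is at least $t^2\ge(\ln N)/C$. The slope is thus at least $\sqrt L\ln N/C$, so (7) with $n=1$ is tight up to its constant.

### B. Consequences for CSS

*Comparison with known sparsity.* Suppose that $x$ has support $S$ of size $K$, where $K/\ln^{16}N\to\infty$ and $K\le l_N$. Suppose also that $K$ iterations of OLS find $S$ with probability tending to one, for whatever reason. On that event $e_K=\|P_S\epsilon\|^2$, so Corollary 1 gives

$$
e_{\hat l}\le(1+o(1))K\sigma^2.
$$

This is the error of least squares on the true support. Blindness requires no additional SNR or coherence condition. If the atoms in $S\cup S^{\hat l}$ have smallest singular value $\zeta>0$, then also $\|x^{\hat l}-x\|^2\le e_{\hat l}/\zeta^2$.

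*Comparison with threshold rules.* The rules of [1], [2] stop once $\|D^Tr^l\|_\infty/\|r^l\|\le\mathcal Q$. No data-independent threshold $\mathcal Q$ satisfies (16), even for $D=I_N$ and $\sigma=1$. The statements below hold with probability tending to one.

If $\mathcal Q\le\sqrt{(\ln N)/N}$, take $x=0$. Since $\|r^l\|\le1.1\sqrt N$, the rule retains every entry of magnitude above $1.1\sqrt{\ln N}$. There are more than $N^{1/3}$ of them, so its error exceeds $N^{1/3}$, while $e_0=0$.

If $\mathcal Q>\sqrt{(\ln N)/N}$, let $x$ have $K=\lfloor N/\ln^2N\rfloor$ entries equal to $\frac12\sqrt{\ln N}$. At most $N^{0.99}$ noise entries have magnitude at least $\frac14\sqrt{\ln N}$, and all noise entries are $O(\sqrt{\ln N})$. Hence $S^K$ differs from the support in at most $2N^{0.99}$ places, and $e_K=(1+o(1))K$. On the other hand, $\|r^l\|\ge0.9\sqrt N$ for $l\le K$, so the threshold rule stops within $N^{0.99}$ iterations. Its error is at least $(\frac14-o(1))K\ln N$.

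## V. Conclusion

For every measurement matrix, OLS can be stopped without knowing the sparsity or the noise level and still match its best iterate in hindsight, up to a factor $1+o(1)$ and a sublinear remainder. The reason is that an algorithm built from comparisons of linear functions is only weakly sensitive to the noise level.

The rule looks ahead along the OLS path rather than halting online. Its constants and logarithmic factors are conservative, and it has not been tested numerically. We do not claim that the exponent $4/5$ or the factor $1/\gamma$ in (15) is optimal.

## Appendix A: Proof of Theorem 1

The substitution $y=\theta+\sigma z$ preserves the class of $(Q,F,d)$-polyhedral functions. Differentiating the Gaussian density therefore reduces the claim to

$$
\big|\mathbb E[f(Z)(\|Z\|^2-M)]\big|\le6\sqrt{(\ln Q+d+1)\ln(2F)},\qquad Z\sim\mathcal N(0,I_M). \tag{17}
$$

We replace $\|Z\|^2-M$ by a variable of small variance that has the same correlation with $f$. Put $\Lambda=8\ln(2F)>1$.

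*Step 1: A vector field on each cell.* Fix a cell $\Omega=\{z:\langle a_i,z\rangle\le b_i\text{ for all }i\}$ with subspace $V$. Write $\ell_i(z)=b_i-\langle a_i,z\rangle$ for the slacks. For $z\in\Omega$, let $u(z)$ be the vector of least norm satisfying

$$
P_Vu=P_Vz,\qquad b_i-\Lambda\ell_i(z)\le\langle a_i,u\rangle\le b_i\quad\text{for all }i. \tag{18}
$$

The point $z$ is feasible, so optimality gives $\langle u,z-u\rangle\ge0$. With $w=z-u$, we obtain

$$
\|u\|^2\le\langle z,u\rangle,\qquad\|w\|\le\|z\|,\qquad P_Vw=0,\qquad|\langle a_i,w\rangle|\le\Lambda\ell_i(z). \tag{19}
$$

The Karush–Kuhn–Tucker (KKT) conditions give

$$
u\in V+\sum_{i\in J}\nu_ia_i-\sum_{i\in J'}\nu_ia_i,\qquad\nu_i\ge0, \tag{20}
$$

where the lower constraints of (18) are tight on $J$ and the upper ones are tight on $J'$. By Carathéodory's theorem for cones, we may take $J$ and $J'$ disjoint, with the vectors $a_i$, $i\in J\cup J'$, linearly independent modulo $V$.

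Fix such a pair $(J,J')$. The equality in (18) and the tight constraints determine a unique vector in $E=V+\operatorname{span}\{a_i:i\in J\cup J'\}$, and this vector is affine in $z$. It equals $u(z)$ on the closed polyhedron where it is feasible and its multipliers are nonnegative. Finitely many such polyhedra cover $\Omega$. Hence $u$ is continuous and piecewise affine, and so it is Lipschitz on $\Omega$.

Assign to each $z$ the first valid pair in a fixed order. For almost every $z$, the Jacobian $G=\nabla u(z)$ is that of the corresponding affine map. Differentiating the tight constraints shows that $G^T$ is the identity on $V$, that $G^Ta_i=\Lambda a_i$ for $i\in J$, and that $G^Ta_i=0$ for $i\in J'$. Also, $G^T$ vanishes on $E^\perp$. Therefore

$$
\operatorname{tr}G=\dim V+\Lambda|J|,\qquad\operatorname{tr}(G^2)=\dim V+\Lambda^2|J|\le\Lambda\operatorname{tr}G. \tag{21}
$$

*Step 2: Moving mass inside a cell.* For small $|t|$, of either sign, the map $\Psi_t(z)=z+tw(z)$ is injective on $\Omega$ and has positive Jacobian determinant. By (19), it maps $\Omega$ into itself. Let $\phi$ be the standard Gaussian density. For any Borel function $\psi\ge0$,

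$$
\int_\Omega\psi(\Psi_tz)\,\phi(\Psi_tz)\det(I+t\nabla w)\,dz=\int_{\Psi_t(\Omega)}\psi\phi\le\int_\Omega\psi\phi. \tag{22}
$$

The left side therefore has a local maximum at $t=0$. Put $\delta=\langle z,w\rangle-\operatorname{tr}\nabla w$. Then

$$
\ln\frac{\phi(\Psi_tz)\det(I+t\nabla w)}{\phi(z)}=-t\delta-\frac{t^2}{2}\Big(\|w\|^2+\operatorname{tr}\big((\nabla w)^2\big)\Big)+O(t^3).
$$

We use three choices of $\psi$: the constant $1$, the function $\|z\|^2$, and the function of $P_Vz$ that represents $f$ on $\Omega$. The last is invariant under $\Psi_t$. Differentiation under the integral is justified because $\|w\|\le\|z\|$ and $\nabla w$ takes finitely many values.

The first derivatives of (22) vanish at $t=0$. Summing over the cells gives

$$
\mathbb E\delta=0,\qquad\mathbb E[\|Z\|^2\delta]=2\,\mathbb E\langle Z,w\rangle,\qquad\mathbb E[f\delta]=0. \tag{23}
$$

For $\psi=1$ the second derivative is nonpositive, which gives

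$$
\mathbb E\delta^2\le\mathbb E\|w\|^2+\mathbb E\operatorname{tr}\big((I-G)^2\big). \tag{24}
$$

Define $R=\|Z\|^2-M-\delta=\langle Z,u\rangle-\operatorname{tr}G$. By (23), $\mathbb ER=0$ and $\mathbb E[fR]=\mathbb E[f(\|Z\|^2-M)]$. In particular, we may set

$$
\beta=\mathbb E\langle Z,u\rangle=\mathbb E\operatorname{tr}G. \tag{25}
$$

Since $\operatorname{Var}\|Z\|^2=2M$, relations (23) and (24) yield

$$
\begin{aligned}
\mathbb ER^2&\le2M-4(M-\beta)+\big(M-2\beta+\mathbb E\|u\|^2\big)+\big(M-2\beta+\mathbb E\operatorname{tr}(G^2)\big)\\
&=\mathbb E\|u\|^2+\mathbb E\operatorname{tr}(G^2)\le(1+\Lambda)\beta.
\end{aligned} \tag{26}
$$

The last step uses (19) and (21).

*Step 3: Bounding $\beta$.* Fix a cell $\Omega$ and a set $J$ of its constraints. Relax (18) by deleting the lower constraints outside $J$ and keeping all the upper constraints. For any $z\in\mathbb R^M$, let $\tilde u(z)$ be the least-norm solution of the relaxed system, or zero if there is none. This is a Borel function of $P_Uz$, where $U=V+\operatorname{span}\{a_i:i\in J\}$.

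Let $q$ be the unit vector along $P_U^\perp\tilde u(Z)$, or zero if that vector vanishes. Define

$$
X_{\Omega,J}=\|P_UZ\|^2+\langle q,Z\rangle^2.
$$

Given $P_UZ$, the variable $\langle q,Z\rangle$ is either standard normal or zero. Thus (1) gives $\mathbb E\exp(X_{\Omega,J}/4)\le2^{(d+|J|+1)/2}$.

Now let $\Omega$ and $J$ be the cell and the set actually assigned to $Z$. Relation (20) also verifies the KKT conditions of the relaxed problem, so $u(Z)=\tilde u(Z)\in U+\operatorname{span}\{q\}$. By (19),

$$
\langle Z,u\rangle^2\le\|u\|^2X_{\Omega,J}\le\langle Z,u\rangle X_{\Omega,J}.
$$

Hence $\langle Z,u\rangle\le X_{\Omega,J}$. Summing over all possible cells and sets,

$$
\mathbb E\exp\Big(\tfrac14\langle Z,u\rangle-|J|\ln(2F)\Big)\le Q\,2^{(d+1)/2}(1+1/F)^F\le e\,Q\,2^{(d+1)/2}.
$$

Jensen's inequality gives

$$
\frac\beta4-\ln(2F)\,\mathbb E|J|\le\ln Q+\frac{d+1}{2}\ln2+1.
$$

By (21) and (25), $\mathbb E|J|\le\beta/\Lambda$, so the left side is at least $\beta/8$. It follows that $\beta\le11(\ln Q+d+1)$.

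Finally, $1+\Lambda\le10\ln(2F)$, and $|\mathbb E[fR]|=|\mathbb E[(f-\frac12)R]|\le\frac12\sqrt{\mathbb ER^2}$. Together with (26), this proves (17). ∎

## Appendix B: Proof of Lemma 1

Given the current set $S$, let $\mathcal A(S)$ be the set of distinct vectors $\pm P_S^\perp D_j/\|P_S^\perp D_j\|$ over admissible $j$. It has at most $2N$ elements. Rule (3) chooses some $a\in\mathcal A(S)$ that maximizes $\langle a,z\rangle$. When this maximizer is unique, it determines the selected index.

Each possible sequence of chosen vectors defines a polyhedron, through the inequalities $\langle a-a',z\rangle\ge0$ for $a'\in\mathcal A(S)\setminus\{a\}$ at each iteration. There are at most $(2N)^L$ such polyhedra, each with at most $2NL$ inequalities, and they cover the space. In their interiors all the inequalities are strict. The interiors are therefore disjoint, and the selected indices are constant on each.

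Intersect the $n$ translated partitions and discard the cells with empty interior. This shows that $f$ is $(Q,F,d)$-polyhedral with

$$
Q=(2N)^{nL},\qquad F=2NLn,\qquad d=nL.
$$

Here $\ln Q+d+1\le3nL\ln(2N)$ and $\ln(2F)\le3\ln(2N)$. Theorem 1 gives (7). ∎

## Appendix C: Proof of Lemma 2

Rescale so that $\sigma=1$. The possible values of $s$ then form a deterministic geometric grid with ratio $1+h$. We take $\eta_0$ sufficiently small and note that $h\le\eta^2$, $n\le2L^{1/5}$ and $n\le L\le N\le e^\lambda/2$. Call an event *negligible* if its probability is at most $Ce^{-2\lambda}$, which is at most $C\gamma/\lambda$.

*Step 1: Basic estimates.* For $p\ge1$, there are at most $e^{p\lambda}$ index sets of size at most $p$. By (1), a standard Gaussian vector $Z$ satisfies

$$
\mathrm P\Big\{\max_{|S|\le p}\|P_SZ\|^2>24p\lambda\Big\}\le e^{-4p\lambda}. \tag{27}
$$

Using also (1) and the Gaussian tail bound, we find that outside a negligible event, for all $|S|\le L$,

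$$
\|P_S\epsilon\|^2\le H,\qquad|\langle P_S^\perp\theta,\epsilon\rangle|\le\sqrt H\,\|P_S^\perp\theta\|,\qquad\big|\|\epsilon\|^2-M\big|\le hM. \tag{28}
$$

Assume (28) for the rest of this step. Put $b=\|P_{S^L}^\perp\theta\|$, where $S^L$ is selected on $y$. Since the selected sets are nested and $e_l=\|P_{S^l}^\perp\theta\|^2+\|P_{S^l}\epsilon\|^2$, we have $b^2\le e_l$ for all $l\le L$. Expanding $\|r^L\|^2=\|P_{S^L}^\perp(\theta+\epsilon)\|^2$ gives

$$
1-2h\le\|r^L\|^2/M\le1+2h+2b^2/M. \tag{29}
$$

Hence $\frac12\le s\le2+4b^2/M$, and

$$
\pi_L=\eta^{-2}s\min\{\lambda/\alpha,H\}\le\frac{2\lambda}{\alpha\eta^2}+4\eta^2b^2.
$$

This proves (11).

For $v=v_{l,l'}(y)$, we have $|\langle v,\epsilon\rangle|\le\|P_{S^l}\epsilon\|\le\min\{\sqrt H,\sqrt{e_l}\}$. Thus $\langle v,\epsilon\rangle$ lies in the clipping interval. Clipping cannot increase the error in (12), and that error is at most $2\sqrt{2sH}$. This proves (12) in two cases.

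- If $H\le\lambda/\alpha$, then $sH=\eta^2\pi_L$.
- If $b^2>H/\eta^2$, then $sH\le2H+4h^2b^2\le6\eta^2e_l$.

It remains to treat $H>\lambda/\alpha$, which is a deterministic condition, on the event $b^2\le H/\eta^2$. In this case (28) and (29) give

$$
e_L\le2H/\eta^2,\qquad1-2h\le s\le1+6h. \tag{30}
$$

*Step 2: The failure event.* The interval in (30) contains at most $C$ grid values. Fix one such value $s$, and consider the probe with this deterministic $s$, without conditioning on any event. Define

$$
\vartheta(z)=z-s(z-\theta).
$$

Say that the probe *fails* on $(z_0,\dots,z_m)$ if its final vector $c$ satisfies

$$
\|g_L(z_0)-\theta\|^2\le2H/\eta^2\quad\text{and}\quad|\langle v,\vartheta(z_0)-c\rangle|>21\kappa\ \text{ for some }v\in\mathcal V(z_0). \tag{31}
$$

Steps 3–5 show that

$$
\mathrm P\{\text{the probe fails}\}\le C\gamma/\lambda. \tag{32}
$$

This suffices. Indeed, a union bound excludes failure for all the relevant grid values, and so for the one selected by the data. Since $y-\vartheta(y)=s\epsilon$, in the remaining case we then have

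$$
|t_L(v)-\langle v,\epsilon\rangle|\le21\kappa+6h\sqrt{e_l}.
$$

Here $\kappa=\eta\sqrt{\pi_L}$, so (12) follows.

*Step 3: Shifting the starting point.* Extend the chain to $z_0,\dots,z_n$. Then $z_j\sim\mathcal N(\theta,s_jI)$, where $s_j=1+j\tau^2\le1+2n\alpha\le2$. For $1\le j\le n$, let $\mathcal B_j$ be the event that the probe fails on $(z_j,\dots,z_n)$, with $z_j$ in the role of the input.

Fix $m\le n-1$ and condition on $W_1,\dots,W_m$. The failure event involves $m+1\le n$ runs of OLS on fixed translates of the input. Let $V$ be the span of the atoms that these runs select. All the fits lie in $V$, and by induction so do $c$ and all the listed directions. Every fit and inner product used in the probe and in (31) is therefore determined by the selected indices and by $P_Vz_0$.

Lemma 1 thus applies to the indicator of failure. Changing the input variance from $1$ to $s_j$ changes the failure probability by at most

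$$
18\sqrt{nL}\,\lambda\cdot\tfrac12\ln s_j\le18n^{3/2}L^{1/2}\lambda\alpha\le C\gamma/\lambda.
$$

For $j=n-m$, the sequence $(z_j,\dots,z_n)$ has exactly the law of a chain with $m$ increments and input variance $s_j$. Averaging over the increments and over $m$ gives

$$
\mathrm P\{\text{the probe fails}\}\le\frac1n\sum_{j=1}^n\mathrm P(\mathcal B_j)+\frac{C\gamma}{\lambda}. \tag{33}
$$

All the events $\mathcal B_j$ refer to one backward pass $k=n,\dots,1$. Let $c_k$ be the value of $c$ just before step $k$ of this pass. The final vector of the probe on $(z_j,\dots,z_n)$ is then $c_j$.

*Step 4: Accuracy of the validation vectors.* The vector $c_k$ and the directions listed at step $k$ are functions of $(z_k,\dots,z_n)$. Given these variables, $W_k$ is Gaussian with mean $\tau(z_k-\theta)/s_k$ and covariance at most $I$. Hence $\tilde y_k$ is conditionally Gaussian with mean

$$
\theta_k=z_k-(s/s_k)(z_k-\theta)
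$$

and covariance at most $(\kappa^2/\lambda)I$. The whole pass lists at most $2N^3$ directions. Outside a negligible event, therefore, every direction $v$ listed at any step $k$ satisfies

$$
|\langle v,\tilde y_k-\theta_k\rangle|\le4\kappa.
$$

Each such $v$ lies in the span of at most $nL$ atoms. By (27), outside a negligible event,

$$
|\langle v,\theta_k-\vartheta(z_k)\rangle|=s(1-1/s_k)\,|\langle v,z_k-\theta\rangle|\le4n\alpha\sqrt{2nH}\le C\eta^2.
$$

Put $\bar\theta=\vartheta(z_0)$. By (1), outside a negligible event, $\|z_k-z_0\|^2\le8n\alpha M$ for all $k$, and $\|\epsilon\|^2\le2M$. Since $|1-s|\le6h$, this gives

$$
\|\vartheta(z_k)-\bar\theta\|\le C\sqrt{n\alpha H}\le C\eta L^{1/5},\qquad\|\bar\theta-\theta\|^2\le CH.
$$

Now $\kappa\ge L^{2/5}/(\sqrt2\,\eta)$, so the bounds $C\eta^2$ and $C\eta L^{1/5}$ are both at most $\kappa/2$ when $\eta_0$ is small. Outside a negligible event, we conclude that for all steps and all listed directions,

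$$
|\langle v,\tilde y_k-\bar\theta\rangle|\le5\kappa,\qquad\|\vartheta(z_k)-\bar\theta\|\le\kappa/2,\qquad\|\bar\theta-\theta\|^2\le CH. \tag{34}
$$

*Step 5: Counting the failures.* Assume (34), and follow the potential $\Phi=\|\bar\theta-c\|^2$ along the pass. For a direction $v$ listed at step $k$, write $a=\langle v,\bar\theta-c_k\rangle$ and $\hat a=\langle v,\tilde y_k-c_k\rangle$, so that $|\hat a-a|\le5\kappa$.

An update along $v$ changes $\Phi$ by $(\hat a-a)^2-a^2$. It requires $|\hat a|>15\kappa$, and hence $|a|>10\kappa$. Every update therefore lowers $\Phi$ by at least $75\kappa^2$, and $\Phi$ never increases.

Suppose that $\mathcal B_j$ occurs. By (31) and (34), some listed direction has $|a|>20\kappa$, so step $j$ makes an update. Moreover, $\|g_L(z_j)-\bar\theta\|^2\le B$, where $B=CH/\eta^2$. We claim that

$$
\Phi\le B+400\kappa^2\quad\text{after step }j. \tag{35}
$$

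This is immediate if $g_L(z_j)=c_j$. Otherwise, consider the first listed direction, which points from $c_j$ to $g_L(z_j)$. Before the step, $\Phi-a^2$ is the squared distance from $\bar\theta$ to the line through these two points, so $\Phi-a^2\le B$. If the update uses this direction, the new potential is at most $B+25\kappa^2$. If it does not, then $|a|\le20\kappa$, and the potential was already at most $B+400\kappa^2$. This proves (35).

After the first failure in the pass, (35) holds, and each later failure lowers $\Phi$ by at least $75\kappa^2$. Since $\lambda/(2\alpha)\le\kappa^2\le2H$,

$$
\sum_{j=1}^n\mathbf 1_{\mathcal B_j}\le1+\frac{B+400\kappa^2}{75\kappa^2}\le\frac{CH\alpha}{\eta^2\lambda}\le\frac{Cn\gamma}{\lambda}.
$$

On the negligible event where (34) fails, the sum is at most $n$. Taking expectations and substituting in (33) proves (32). ∎

## Appendix D: Proof of Theorem 2

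There are at most $2\lambda$ scales, so the conclusions of Lemma 2 hold at all of them with probability at least $1-C\gamma$. Assume this event and put $E_l=e_l+p_l$.

We have $\|g_l(y)-g_{l'}(y)\|\le\sqrt{e_l}+\sqrt{e_{l'}}$. Relations (5), (12) and (13) therefore give, for all $l$ and $l'$,

$$
|T(l,l')-(E_l-E_{l'})|\le\rho\,(E_l+E_{l'}),\qquad\rho=C\eta\le\tfrac12.
$$

Let $l^\circ$ minimize $E_l$. For every $l'$,

$$
T(l^\circ,l')\le(1+\rho)E_{l^\circ}-(1-\rho)E_{l'}\le2\rho E_{l^\circ}.
$$

By the definition (14) of $\hat l$,

$$
(1-\rho)E_{\hat l}-(1+\rho)E_{l^\circ}\le T(\hat l,l^\circ)\le\max_{l'}T(l^\circ,l')\le2\rho E_{l^\circ}.
$$

Hence $e_{\hat l}\le E_{\hat l}\le\frac{1+3\rho}{1-\rho}\min_lE_l$. Finally, $L(l)\le2(l+1)$, so (11) gives

$$
E_l\le(1+4\eta^2)e_l+\frac{4\sigma^2\lambda^3(l+1)^{4/5}}{\eta^4\gamma}.
$$

This proves (15). ∎
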